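# Impact of Partial Prior Knowledge on Privacy Leakage: A Chain Rule and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior differential privacy (PDP) protects correlated data against adversaries who know some tuples completely and the others not at all. However, a tuple such as a location or a column of a table can also be known in part. Can partial knowledge cause more leakage than every choice of completely known tuples, and by how much? We answer this question for Gaussian databases of $n$ tuples in $\mathbb R^d$. The worst leakage under linear partial knowledge is exactly the value of a rank-constrained semidefinite program. Partial knowledge is harmless under positive partial correlations. A single negative one among three connected planar tuples allows unbounded leakage while PDP reports almost no loss. A chain rule, valid for all $d\ge2$, explains this difference. Finally, the worst ratio between the leakage in unrestricted dimension and in dimension $d$ equals one exactly when $n<\binom{d+2}{2}$. Otherwise it is infinite for $d=1$ and $2^{\Theta(n)}$ for each fixed $d\ge2$.

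**Index Terms:** privacy leakage, partial prior knowledge, Gaussian model, semidefinite programming.

## I. Introduction

Differential privacy [1] limits the effect of one tuple on a published answer. When tuples are correlated, a change in one tuple also moves the adversary's estimate of the others, by an amount that depends on what the adversary already knows. Bayesian differential privacy [2] and the prior differential privacy (PDP) of Li, Ren, Yang and Yang [3] therefore take the worst case over all sets of known tuples. Li et al. arrange these $n2^{n-1}$ adversaries in a hierarchical graph. For Gaussian data with correlations of any sign, they give the leakage of each adversary in closed form.

Every adversary in that graph knows each tuple completely or not at all. In practice, one may know the street but not the address, or a total but not its entries. Such an adversary lies between nodes of the graph, so one might expect its leakage to be no larger than theirs. The next example shows otherwise.

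**Example 1.** *Three people have correlated Gaussian locations in the plane, and the sum of the locations is published with noise. Leakage is measured in units of its value for independent data. For the covariance given in Section V, there are three cases.*

1. *Case 1 (Whole Tuples): The adversary knows any set of locations. The leakage about any other person is at most $1.1$.*
2. *Case 2 (Coordinates): The adversary knows any of the other people's latitudes and longitudes. The leakage is still at most $1.1$.*
3. *Case 3 (Streets): The adversary knows that persons 2 and 3 are on two given, almost parallel streets. The leakage about person 1 exceeds $50$.*

To study this effect, let $L_d$ be the worst leakage about a given tuple when tuples have $d$ coordinates and the adversary may know any linear features of each other tuple. Then $L_1$ is the quantity computed in [3], and $L_1\le L_2\le\dots\le L_\infty$. Our results are the following.

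1. We express $L_d^2$ as a semidefinite program with rank at most $d$ (Theorem 2). The nodes of the hierarchical graph give its rank-one points.
2. We determine the sign patterns of correlation for which $L_\infty=L_1$ always holds. For every other pattern, $L_2$ can be arbitrarily large while $L_1$ is arbitrarily close to one (Theorem 3).
3. Our main result is a chain rule that determines $L_d$, for all $d\ge2$, within a factor $2^{O(n)}$ independent of the covariance (Theorem 4).
4. We find exactly when $L_d=L_\infty$ holds for all databases, and the order of the logarithm of the worst ratio otherwise (Theorem 5). This also shows that the exponential factor in the chain rule is unavoidable.

Sections II and III cover earlier work and notation. Section IV derives the exact leakage. Sections V, VI and VII treat the correlation signs, the chain rule and the dimension, and Section VIII concludes.

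## II. Related Work

### A. Data Correlation

Yang et al. [2] showed that the weakest adversary is the worst one in a positively correlated Gaussian field. Li et al. [3] allowed negative and hybrid correlations, and Lange et al. [4] later bounded the leakage of more general mechanisms under weak Gaussian correlation. These results concern knowledge of whole tuples. For binary data, Ghosh and Kleinberg [5] found the worst leakage under positive affiliation. Pufferfish mechanisms [6], [7] calibrate noise to a given family of beliefs, which leaves the task of finding its worst member.

### B. Prior Knowledge

Kifer and Machanavajjhala [8] observed that earlier exact statistics can defeat differential privacy, and Blowfish privacy [9] includes such constraints in its definition. In their examples the statistics involve the protected record. Here they never do, and each statistic concerns only one of the other tuples.

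The Gaussian leakage is a regression coefficient. Chamberlain and Leamer [10] bounded such coefficients when the prior information may mix all variables, and Knaeble et al. [11] search over subsets of variables by branch and bound. To our knowledge, the quantities $L_d$ with $d\ge2$ have not been studied.

### C. Methods

Theorem 2 parallels a principle of robust control: semidefinite bounds become exact when scalar uncertainty is replaced by operators (see [12]). Its rank bound is due to Barvinok [13] and Pataki [14]. The vector configuration in Section VII comes from the theory of quantum correlations [15], [16]. The proof of the chain rule uses exponential weights as in Combes and Thomas [17], an averaging identity of Leamer and Chamberlain [18], and an optimal-path argument in the spirit of Rump [19].

## III. Preliminaries

### A. Notations

The database consists of $n\ge2$ tuples $x_1,\dots,x_n\in\mathbb R^d$. They are jointly Gaussian with covariance $\Sigma\otimes I_d$, where $\Sigma\succ0$. For instance, they may be the columns of a table with $d$ independent rows. The query is $f(\mathbf x)=\sum_ja_jx_j$, and the *sum query* has all $a_j=1$. Norms are Euclidean or operator norms unless stated otherwise.

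| Notation | Meaning |
|---|---|
| $i$ | the attack object |
| $J$, $m$ | $J=[n]\setminus\{i\}$ and $m=n-1$ |
| $Q$, $H$, $b$ | $Q=\Sigma^{-1}$, $H=Q_{JJ}$ and $b=-Q_{Ji}$ |
| $H_U$ | the principal submatrix of $H$ on $U$ |
| $C^{\mathcal K}$ | $H_{J\setminus\mathcal K}^{-1}$, padded with zeros on $\mathcal K$ |

For $d=1$, the matrix $C^{\mathcal K}$ is the covariance of $\mathbf x_J$ given $x_i$ and $\mathbf x_{\mathcal K}$.

### B. Prior Differential Privacy

The mechanism publishes $r=f(\mathbf x)+\nu$, where $\nu$ has density proportional to $e^{-\|\nu\|/\lambda}$. This is the Laplace mechanism for $d=1$ and the planar Laplace mechanism [20] for $d=2$. The values of $x_i$ to be distinguished are at distance at most $M$.

For $d=1$, the formula of [3, Theorem 6] gives the leakage of the adversary who knows $\mathbf x_{\mathcal K}$ as $(M/\lambda)|T^{\mathcal K}|$, where
$$T^{\mathcal K}=a_i+a_J^\top C^{\mathcal K}b .$$
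PDP bounds this leakage over all nodes $(i,\mathcal K)$.

## IV. Privacy Leakage under Partial Prior Knowledge

We first compute the leakage of one adversary and then maximize it.

### A. Leakage of One Adversary

**Definition 1.** Let $E=(E_j)_{j\in J}$ be subspaces of $\mathbb R^d$. The adversary $\mathcal A_{i,E}$ knows the orthogonal projection of each $x_j$ onto $E_j$. Writing $\mathbf x_E$ for this knowledge, its leakage is
$$l_{i,E}=\sup_{\|x_i-x_i'\|\le M,\ r}\log\frac{p(r\mid x_i,\mathbf x_E)}{p(r\mid x_i',\mathbf x_E)} .$$

The *response* to $\xi\in\mathbb R^d$ is the minimizer $z=(z_1,\dots,z_n)$ of $\sum_{j,k}Q_{jk}\langle z_j,z_k\rangle$ subject to $z_i=\xi$ and $z_j\perp E_j$ for $j\in J$. By strict convexity, it is the unique solution of
$$z_i=\xi,\qquad z_j\perp E_j,\qquad (Qz)_j\in E_j\quad(j\in J).\tag{1}$$
Thus $z_J=C^E(b\otimes\xi)$, where $C^E$ is the inverse of the compression of $H\otimes I_d$ to $\bigoplus_jE_j^\perp$, extended by zero. Define $T^E\xi=\sum_ja_jz_j$.

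**Theorem 1.** *The leakage is $l_{i,E}=(M/\lambda)\|T^E\|$.*

*Proof.* Given $x_i$ and $\mathbf x_E$, the database is Gaussian on an affine subspace. Its mean is the point of highest density there, and its covariance does not depend on the given values. Changing $x_i$ by $\xi$ therefore translates the database by $z$ and the output by $s=T^E\xi$.

The output density is proportional to $g(r)=\mathbb E e^{-\|r-Y\|/\lambda}$ for a Gaussian vector $Y$. The triangle inequality gives $g(r-s)\le e^{\|s\|/\lambda}g(r)$. For $s\ne0$, put $u=s/\|s\|$. The quantity $t-\|tu-y\|$ is at most $\|y\|$ and tends to $\langle u,y\rangle$ as $t\to\infty$. Dominated convergence gives $g(tu-s)/g(tu)\to e^{\|s\|/\lambda}$. Now maximize over $\|\xi\|\le M$. ∎

We define
$$L_d=L_d(i)=\sup_E\|T^E\|,\qquad L_\infty=\sup_dL_d .$$
The least noise scale that keeps every leakage at most $\varepsilon$ is then $M\max_iL_d(i)/\varepsilon$.

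Suppose all $E_j$ are spanned by vectors of one orthonormal basis. Then $T^E$ is diagonal in that basis, with entries of the form $T^{\mathcal K}$. Hence whole tuples and common coordinates give the worst case $L_1$ in every dimension.

**Remark 1.** Suppose only $\langle u,f(\mathbf x)\rangle$ is published, with scalar Laplace noise and $\|u\|=1$. The normalized grand total of a table is an example. The same proof gives leakage $(M/\lambda)\|(T^E)^\top u\|$. A common rotation of the $E_j$ conjugates $T^E$, so the worst case is again $(M/\lambda)L_d$.

### B. Leakage of the Worst Adversary

**Theorem 2.** *For every $d$,*
$$L_d^2=\max\{a^\top Za:\ Z\succeq0,\ Z_{ii}=1,\ (QZ)_{jj}=0\ (j\in J),\ \operatorname{rank}Z\le d\}.\tag{2}$$
*Some worst adversary knows at most one linear feature of each tuple. If $n<\binom{d+2}{2}$, the rank constraint can be dropped and $L_d=L_\infty$.*

*Proof.* By (1), a response to a unit vector satisfies
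$$\|z_i\|=1,\qquad\langle z_j,(Qz)_j\rangle=0\quad(j\in J).\tag{3}$$
Conversely, any $z$ satisfying (3) solves (1) with $E_j=\operatorname{span}\{(Qz)_j\}$. The Gram matrices of these $z$ form the feasible set of (2).

Comparing a response with the choice $z_J=0$ gives $\operatorname{tr}(QZ)\le Q_{ii}$. So the feasible set is compact, with or without the rank constraint. Without it, the maximum is attained at an extreme point $Z=VV^\top$, where $V$ has $q$ independent columns.

If $\binom{q+1}{2}>n$, the $n$ constraint functionals all vanish on $V\Delta V^\top$ for some symmetric $\Delta\ne0$. Then $V(I\pm t\Delta)V^\top$ is feasible for small $t$, which contradicts extremality. Hence $\binom{q+1}{2}\le n$, and $q\le d$ whenever $n<\binom{d+2}{2}$. ∎

Theorem 2 shows that for $d\ge\sqrt{2n}$, one convex program with $n$ linear constraints gives the exact leakage. For smaller $d$, the same program gives a safe upper bound with no search over the hierarchical graph.

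## V. Impact of Correlation Signs

We now construct the database of Example 1 and show that it is the only obstruction to $L_\infty=L_1$ at the level of signs. This section concerns the sum query.

**Example 2.** Let $0<|c|\le1/2$ and $0<|t|<1$, and put
$$Q=\begin{pmatrix}q&-c&0\\-c&1&p\\0&p&1\end{pmatrix},\qquad p=\sqrt{1-t^2},\quad q=2/t^2 .$$
The trailing principal minors are $1$, $t^2$ and $2-c^2$, so $Q\succ0$. The twelve values $T^{\mathcal K}$ are as follows.

| $i$ | Both others known | One other known | Neither known |
|---|---|---|---|
| 1 | $1$ | $1+c,\quad 1$ | $1+c/(1+p)$ |
| 2 | $1$ | $1+c/q,\quad 1-p$ | $1-p+c/q$ |
| 3 | $1$ | $1,\quad 1-p$ | $1-p(q+c)/(q-c^2)$ |

Since $0<(q+c)/(q-c^2)<2$, all have absolute value at most $1+|c|$.

Now take $d=2$, $i=1$ and $\xi=(1,0)$. Let $E_2^\perp$ be spanned by $(1,0)$ and $E_3^\perp$ by $(1,t)$. The response has $z_2=s(1,0)$ and $z_3=s'(1,t)$, where $s,s'$ minimize $-2cs+s^2+2pss'+(1+t^2)s'^2$. Hence
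$$s=\frac{c(1+t^2)}{2t^2},\qquad s'=-\frac{cp}{2t^2},\qquad T^E\xi=\Big(1+s+s',\ -\frac{cp}{2t}\Big).$$
So $L_2(1)\to\infty$ as $t\to0$. Example 1 takes $c=0.1$ and $t=10^{-3}$.

**Remark 2.** The same attack works in the scalar model of [3]. Take a table with $d\ge3$ independent rows distributed as in Example 2, with $c>0$ and $t=-(d-1)^{-1/2}$. Regard its $3d$ cells as tuples and publish their sum with Laplace noise. Every PDP adversary has leakage at most $(1+c)M/\lambda$.

Now attack the first cell of column 1, knowing the rest of that column, the total of column 3, and the total of column 2 over rows $2,\dots,d$. This is Example 2 in the plane with orthonormal basis $e_1$ and $(d-1)^{-1/2}(e_2+\dots+e_d)$. The grand total moves by $1+s$, so the leakage is $(1+cd/2)M/\lambda$. Two totals that do not contain the secret make the leakage linear in the size of the table.

The *signed graph* of a database has an edge $jk$ when $Q_{jk}\ne0$. Its sign is that of $-Q_{jk}$, which is the sign of the correlation of $x_j$ and $x_k$ given all other tuples.

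**Theorem 3.** *Fix a signed graph on $[n]$.*

1. *If every component with at least three vertices has only positive edges, then $L_\infty(i)=L_1(i)$ for every $i$ and every database with this graph.*
2. *Otherwise, for all $\delta,B>0$, some database with this graph has $\max_iL_1(i)\le1+\delta$ and $\max_iL_2(i)\ge B$.*

*Proof.* 1) A response vanishes outside the component of $i$, so assume the graph is connected. One vertex is trivial, and Theorem 2 covers two vertices. Otherwise all off-diagonal entries of $Q$ are nonpositive.

Put $y_j=\|z_j\|$. By (3), $y_j(Qy)_j\le0$ for $j\in J$. Thus $(Qy)_j\le0$ when $y_j>0$, and this also holds when $y_j=0$. So $Hy_J\le b$ entrywise. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Therefore
$$\Big\|\sum_jz_j\Big\|\le1+\mathbf 1^\top H^{-1}b=T^{\emptyset}\le L_1(i).$$

2) After relabeling, $23$ is a negative edge and $12$ is an edge. Use Example 2 with $|c|<\delta$, the sign of $c$ matching that edge, and $t$ so small that $|cp/(2t)|>B$. Make the remaining tuples independent. Then insert the missing edges with sufficiently small entries of the required signs. The finitely many strict inequalities involved persist by continuity. ∎

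Theorem 3 extends the weakest-adversary principle of [2] to all linear partial knowledge. It also shows that no function of $n$ and the PDP level bounds the leakage for the general correlations of [3].

## VI. A Chain Rule for Partial Prior Knowledge

Although the node values do not control $L_2$, other quantities attached to the same nodes do. For distinct $j,k\in J\setminus\mathcal K$, put
$$\alpha_{j,\mathcal K}=\frac{(C^{\mathcal K}b)_j}{\sqrt{C^{\mathcal K}_{jj}}},\qquad
\rho_{jk,\mathcal K}=\frac{C^{\mathcal K}_{jk}}{\sqrt{C^{\mathcal K}_{jj}C^{\mathcal K}_{kk}}},\qquad
\beta_{j,\mathcal K}=\frac{(C^{\mathcal K}a_J)_j}{\sqrt{C^{\mathcal K}_{jj}}}.$$
Here $\alpha$ is the effect of $x_i$ on $x_j$ in conditional standard deviations, $\rho$ is a conditional correlation, and $\beta$ is the effect of one standard deviation of $x_j$ on the query.

Conditioning on one more tuple gives
$$C^{\mathcal K}-C^{\mathcal K\cup\{j\}}=C^{\mathcal K}e_je_j^\top C^{\mathcal K}/C^{\mathcal K}_{jj}.\tag{4}$$
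So the difference along an edge of the hierarchical graph is $T^{\mathcal K}-T^{\mathcal K\cup\{j\}}=\alpha_{j,\mathcal K}\beta_{j,\mathcal K}$. With $\Gamma_1=\max_{j,\mathcal K}|\alpha_{j,\mathcal K}\beta_{j,\mathcal K}|$, it follows that
$$\tfrac13(|a_i|+\Gamma_1)\le L_1\le|a_i|+m\Gamma_1 .$$

Now let $\alpha_j$, $\rho_{jk}$ and $\beta_j$ be the maxima over $\mathcal K$ of the corresponding absolute values, each taken separately. Define
$$\Gamma=\max\ \alpha_{j_1}\,\rho_{j_1j_2}\cdots\rho_{j_{k-1}j_k}\,\beta_{j_k},$$
where the maximum is over all $k\ge1$ and distinct $j_1,\dots,j_k\in J$.

**Theorem 4 (Chain Rule).** *For every covariance, every linear query and every $2\le d\le\infty$,*
$$2^{-27n}(|a_i|+\Gamma)\le L_d\le|a_i|+e^{4n}\Gamma .$$

*Proof.* See Appendices A and B. ∎

Theorem 4 identifies what partial knowledge gains. In dimension one, the factors must be evaluated at the same node. From dimension two on, each factor may use its own most favorable set of known tuples, however long the chain is.

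In Example 2, $\alpha_2=|c/t|$ is attained when $x_3$ is unknown, while $\beta_2=1$ is attained when $x_3$ is known. The adversary who knows the two streets benefits from both.

## VII. Impact of Dimension

We next compare dimension $d$ with unrestricted dimension. Let $R(n,d)$ be the supremum of $L_\infty/L_d$ over all $n$-tuple databases with the sum query.

Allowing any linear query with $L_d>0$ gives the same supremum. Indeed, both leakages are continuous in $a$, and when no $a_j$ vanishes, replacing $x_j$ by $a_jx_j$ divides both by $|a_i|$.

**Theorem 5.** *The ratio $R(n,d)$ has three regimes.*

1. *If $n<\binom{d+2}{2}$, then $R(n,d)=1$.*
2. *If $d=1$ and $n\ge3$, then $R(n,d)=\infty$.*
3. *If $d\ge2$ and $n\ge\binom{d+2}{2}$, then $\gamma_d^{\,n}\le R(n,d)\le2^{33n}$, where $\gamma_d>1$ depends only on $d$.*

*Proof.* Theorems 2, 3 and 4 give everything except the lower bound in Case 3.

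Let $i=1$. For $j\ge2$, let $\ell_j$ be a linear form in $z_1,\dots,z_{j-1}$, and define $Q\succ0$ by
$$z^\top Qz=z_1^2+\sum_{j\ge2}\delta^j\,(z_j-\ell_j(z))^2 .$$
Let $P_j$ be the projection onto $E_j^\perp$. After division by $\delta^j$, condition (1) reads $z_j=P_j\ell_j(z)+O(\delta\|z\|)$. At $\delta=0$ this linear system is unit triangular, with inverse bounded uniformly in $E$. So as $\delta\to0$, the response converges uniformly in $E$ to the solution of $z_j=P_j\ell_j(z)$.

In this limit, $2z_j-\ell_j(z)=(2P_j-I)\ell_j(z)$ has the same length as $\ell_j(z)$. It can be made any vector $y$ of that length, by letting $P_j$ project onto the span of $y+\ell_j(z)$. Thus each tuple lets the adversary freely redirect one vector. The result is a linear form in $z$, so it can be used in later forms and in the query.

Put $q=d+1$ and $N=\binom{d+2}{2}$. From an input $y_1$, use $q-1$ tuples to produce redirected copies $y_2,\dots,y_q$. Use $\binom q2$ more to redirect each $y_k-y_l$ to a vector $y_{kl}$. This block has $N-1$ tuples, and its output is defined to be
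$$\sqrt q\sum_ky_k+\sqrt2\sum_{k<l}y_{kl}.$$
In dimension $D$, the largest ratio of output length to input length is
$$g_D=\max_{y_k\in\mathbb R^D,\ \|y_k\|=1}\Big(\sqrt q\,\Big\|\sum_ky_k\Big\|+\sqrt2\sum_{k<l}\|y_k-y_l\|\Big).$$
The squares of the norms in this expression sum to $q^2$, and so do the squares of their coefficients. By Cauchy–Schwarz the expression is at most $q^2$, with equality exactly when the $y_k$ are orthonormal. Hence $g_{d+1}=q^2>g_d$.

Connect $K=\lfloor(n-1)/(N-1)\rfloor\ge n/(2N)$ blocks in series, starting from $z_1$. Take the last output as the query, and give unused tuples $\ell_j=0$ and weight zero. Then $L_{d+1}/L_d\to(g_{d+1}/g_d)^K$ as $\delta\to0$. ∎

Theorem 5 shows that the threshold in Theorem 2 is exact for every $d$. For fixed $n$, the step from one coordinate to two is the only one that can increase the leakage by an unbounded factor.

## VIII. Conclusion

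For Gaussian data, we determined the worst leakage caused by linear partial knowledge and the sign patterns under which PDP already covers it. For the other patterns, noise should be calibrated to (2), since the hierarchical graph can underestimate the leakage without bound. The constants in the chain rule are not optimized, and the dependence of the exponential rate of $R(n,d)$ on $d$ remains open.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] B. Yang, I. Sato, and H. Nakagawa, "Bayesian differential privacy on correlated data," *SIGMOD*, 2015.

[3] Y. Li, X. Ren, S. Yang, and X. Yang, "Impact of prior knowledge and data correlation on privacy leakage: A unified analysis," arXiv:1906.02606, 2019.

[4] M. Lange, P. Guerra-Balboa, and T. Strufe, "Balancing privacy and utility in correlated data: A study of Bayesian differential privacy," *PVLDB*, 2025.

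[5] A. Ghosh and R. Kleinberg, "Inferential privacy guarantees for differentially private mechanisms," arXiv:1603.01508, 2016.

[6] S. Song, Y. Wang, and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," *SIGMOD*, 2017.

[7] W. Yang et al., "Rényi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model," arXiv:2604.23649, 2026.

[8] D. Kifer and A. Machanavajjhala, "No free lunch in data privacy," *SIGMOD*, 2011.

[9] X. He, A. Machanavajjhala, and B. Ding, "Blowfish privacy: Tuning privacy-utility trade-offs using policies," *SIGMOD*, 2014.

[10] G. Chamberlain and E. Leamer, "Matrix weighted averages and posterior bounds," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[11] B. Knaeble et al., "Branch and bound to assess stability of regression coefficients in uncertain models," arXiv:2408.09634, 2024.

[12] J. Ball, G. Groenewald, and S. ter Horst, "Bounded real lemma and structured singular value versus diagonal scaling: The free noncommutative setting," arXiv:1408.0519, 2014.

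[13] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[14] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[15] B. Tsirelson, "Quantum analogues of the Bell inequalities. The case of two spatially separated domains," *J. Soviet Math.*, vol. 36, 1987.

[16] S. Gribling, D. de Laat, and M. Laurent, "Matrices with high completely positive semidefinite rank," *Linear Algebra Appl.*, vol. 513, 2017.

[17] J. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[18] E. Leamer and G. Chamberlain, "A Bayesian interpretation of pretesting," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[19] S. Rump, "Theorems of Perron–Frobenius type for matrices without sign restrictions," *Linear Algebra Appl.*, vol. 266, 1997.

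[20] M. Andrés, N. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," *CCS*, 2013.

## Appendix A: Proof of the Upper Bound in Theorem 4

We first pass from single tuples to groups.

**Lemma 1.** *For disjoint nonempty $A,B\subseteq J$, put $N_{AB}=H_A^{-1/2}H_{AB}H_B^{-1/2}$. Then*
$$\|H_A^{-1/2}b_A\|\le\sum_{j\in A}\alpha_j,\qquad
\|H_A^{-1/2}a_A\|\le\sum_{j\in A}\beta_j,\qquad
\|N_{AB}\|\le\sum_{j\in A,\,k\in B}\rho_{jk}.$$

*Proof.* Start from $\mathcal K=J\setminus A$ and add the elements of $A$ one at a time. By (4), $b_A^\top H_A^{-1}b_A\le\sum_{j\in A}\alpha_j^2$. The same argument applies to $a$.

For distinct $j,k\in U$, Jacobi's formula for minors of an inverse gives
$$1-\rho_{jk,J\setminus U}^2=\frac{\det H_U\,\det H_{U\setminus\{j,k\}}}{\det H_{U\setminus\{j\}}\,\det H_{U\setminus\{k\}}}.$$
Order $A$ and $B$, and multiply these identities over $(j,k)\in A\times B$ with $U=A_{\le j}\cup B_{\le k}$. The right sides telescope to
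$$\frac{\det H_{A\cup B}}{\det H_A\det H_B}=\det(I-N_{AB}N_{AB}^\top)\le1-\|N_{AB}\|^2,$$
where the inequality holds because all singular values of $N_{AB}$ are less than one. The product of the left sides is at least $1-\sum\rho_{jk}^2$. Hence $\|N_{AB}\|^2\le\sum\rho_{jk}^2$. ∎

*Proof of the upper bound.* We use the $\alpha_j$ only as upper bounds, so by continuity we may assume they are positive. Let $e^{-\theta_j}$ be the largest product $\alpha_{j_1}\rho_{j_1j_2}\cdots\rho_{j_{k-1}j_k}$ with $j_k=j$. Repeating a tuple cannot increase such a product, so
$$\alpha_j\le e^{-\theta_j},\qquad\rho_{jk}\le e^{-|\theta_j-\theta_k|},\qquad\beta_j\le\Gamma e^{\theta_j}.\tag{5}$$

Consider the open set
$$\Omega=\Big\{t\in\mathbb R:\ \sum_{j\in J}e^{-|t-\theta_j|}>\tfrac12\Big\}.$$
The sum has integral $2m$, so $\Omega$ has length at most $4m$. List the components that contain some $\theta_j$ from left to right as $(s_p,t_p)$. Each has length at least $\ln4$. Put $A_p=\{j:\theta_j\in(s_p,t_p)\}$. The endpoints are outside $\Omega$, so
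$$\sum_{j\in A_p}e^{-\theta_j}\le\tfrac12e^{-s_p},\qquad\sum_{j\in A_p}e^{\theta_j}\le\tfrac12e^{t_p}.\tag{6}$$

Let $g_p=s_p-\sum_{p'<p}(t_{p'}-s_{p'})$, which is nondecreasing in $p$. For $p<q$ we have $s_q-t_p\ge g_q-g_p+(q-p-1)\ln4$. Lemma 1, (5) and (6) now give
$$\|N_{A_pA_q}\|\le\tfrac14e^{t_p-s_q}\le4^{-|p-q|}e^{-|g_p-g_q|}.$$

Let $z$ be a response to a unit vector, viewed as an $n\times d$ matrix. Let $\zeta_p$ be the Frobenius norm of $H_{A_p}^{1/2}z_{A_p}$. Summing (3) over $j\in A_p$ and applying Cauchy–Schwarz gives
$$\zeta_p\le\tfrac12e^{-s_p}+\sum_{q\ne p}\|N_{A_pA_q}\|\,\zeta_q .$$
Since $g_p\le s_p$, the number $Y=\max_pe^{g_p}\zeta_p$ satisfies $Y\le\frac12+\frac23Y$. Thus $Y\le\frac32$. Using Lemma 1, (5) and (6) again,
$$\Big\|\sum_{j\in J}a_jz_j\Big\|\le\sum_p\tfrac12\Gamma e^{t_p}\zeta_p\le\tfrac34\Gamma\sum_pe^{t_p-g_p}\le e^{4m}\Gamma .$$
The last step holds because $t_p-g_p$ is at most $4m$ and grows by at least $\ln4$ from each $p$ to the next. ∎

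## Appendix B: Proof of the Lower Bound in Theorem 4

The links of a chain may require conflicting prior knowledge. We choose a chain in which only adjacent links conflict appreciably. The first coordinate of the plane then serves the even links, and the second serves the odd links.

It is convenient to allow noisy knowledge, which the identity of [18] reduces to exact knowledge.

**Lemma 2.** *If the $\Lambda_j$ are positive semidefinite $d\times d$ matrices, then $(H\otimes I_d+\bigoplus_j\Lambda_j)^{-1}$ is a convex combination of matrices $C^E$.*

*Proof.* Choose an orthonormal eigenbasis for each $\Lambda_j$. In the combined basis the matrix to be inverted is $B+\operatorname{diag}(w)$, with $B\succ0$ and $w\ge0$. We have
$$\det(B+\operatorname{diag}(w))=\sum_U\det B_U\prod_{\nu\notin U}w_\nu .$$
Differentiating the logarithm with respect to $B$ expresses the inverse as a convex combination of the zero-padded matrices $B_U^{-1}$. Each of these is some $C^E$. ∎

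For $w\in(0,\infty)^J$, let $G(w)=(H+\operatorname{diag}(w))^{-1}$. Add two indices, $\mathrm{in}$ and $\mathrm{out}$. Put $v_{\rm in}=b$, $v_{\rm out}=a_J$, and $v_j=\sqrt{w_j}\,e_j$ for $j\in J$. Define
$$S_{xy}(w)=v_x^\top G(w)v_y,\qquad\tau_{xy}=\sup_w|S_{xy}(w)| .$$

**Lemma 3.** *All $\tau_{xy}$ are finite, and the following hold for $j,k,h\in J$.*

1. *$\tau_{jk}\le1$ and $\tau_{jj}=1$.*
2. *$\tau_{{\rm in},j}\ge\alpha_j/2$, $\tau_{j,{\rm out}}\ge\beta_j/2$, and $\tau_{jk}\ge\rho_{jk}/4$ for $j\ne k$.*
3. *If $h\notin\{x,y\}$, changing only $w_h$ changes $S_{xy}$ by at most $4\tau_{xh}\tau_{hy}$.*

*Proof.* We have $G(w)\preceq H^{-1}$ and $G(w)\preceq\operatorname{diag}(w)^{-1}$. Cauchy–Schwarz gives finiteness and $\tau_{jk}\le1$. Also, $S_{jj}\to1$ as $w_j\to\infty$.

For 2), put $w_j=1/C^{\mathcal K}_{jj}$. Let $w$ tend to infinity on $\mathcal K$ and to zero elsewhere. Then $S_{{\rm in},j}\to\alpha_{j,\mathcal K}/2$ and $S_{j,{\rm out}}\to\beta_{j,\mathcal K}/2$. If we also keep $w_k=1/C^{\mathcal K}_{kk}$, the block of $S$ on $\{j,k\}$ tends to $R(I+R)^{-1}$, where $R$ is the conditional correlation matrix. Its off-diagonal entry is $\rho_{jk,\mathcal K}/(4-\rho_{jk,\mathcal K}^2)$.

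For 3), let $G_0$ be $G$ at $w_h=0$. Put $g=(G_0)_{hh}$ and $p_x=v_x^\top G_0e_h$. The rank-one update formula gives
$$S_{xy}=v_x^\top G_0v_y-\frac{w_hp_xp_y}{1+w_hg},\qquad S_{xh}=\frac{\sqrt{w_h}\,p_x}{1+w_hg}.$$
So $S_{xy}$ varies by at most $|p_xp_y|/g$. This equals $4|S_{xh}S_{hy}|$ at $w_h=1/g$. ∎

*Proof of the lower bound.* The adversary who knows all other tuples shows that $L_2\ge|a_i|$, so assume $\Gamma>0$.

A *route* is a sequence $\mathrm{in}=j_0,j_1,\dots,j_k,j_{k+1}=\mathrm{out}$, where $k\ge0$ and the inner terms lie in $J$. Its link $l$ has value $\tau_l=\tau_{j_lj_{l+1}}$, and its weight is $P=\prod_{l=0}^k\tau_l$. By Lemma 3, some route has $k\le m$ and $P\ge4^{-m}\Gamma$.

We will maximize $P$ multiplied by a factor less than one for each inner term. Deleting a loop increases any positive value of such an objective. So a maximizer exists, and its terms are distinct.

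*Step 1: Choosing a route.* For $j,h\in J$, let $\hat\tau_{jh}$ be the largest product of the numbers $\tau/4$ along a walk in $J$ from $j$ to $h$, with $\hat\tau_{jj}=1$. Put
$$\mu_j=\sum_{h\in J}\sqrt{\hat\tau_{jh}}\ge1,\qquad\eta=2^{-7},\qquad\epsilon_j=\eta^2/\mu_j^2 .$$
We have $\hat\tau_{jh}\ge\tau_{jh}/4$, and concatenating walks gives $\mu_j\ge\sqrt{\hat\tau_{jh}}\,\mu_h$. Hence
$$\sum_{h\in J}\sqrt{\epsilon_j\tau_{jh}}\le2\eta,\qquad\epsilon_j\tau_{jh}\le4\epsilon_h .\tag{7}$$

First consider a route maximizing $4^{-k}P$. It has $P\ge16^{-m}\Gamma$. Its inner segments are optimal walks, so $\hat\tau_{j_lj_{l'}}\le4^{-|l-l'|}$ for $1\le l,l'\le k$.

For a fixed $h\in J$, let $l^*$ maximize $\hat\tau_{j_lh}$. Then
$$\hat\tau_{j_lh}^2\le\hat\tau_{j_lh}\hat\tau_{hj_{l^*}}\le4^{-|l-l^*|}.$$
Summing over $l$ and $h$ gives $\sum_l\mu_{j_l}\le m\sum_{s\in\mathbb Z}2^{-|s|/2}\le6m$. Since $\mu^2\le e^\mu$, this route satisfies
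$$P\prod_{l=1}^k\epsilon_{j_l}\ge(\eta^2e^{-6}/16)^m\,\Gamma\ge2^{-27m}\Gamma .\tag{8}$$

From now on, fix a route maximizing $P\prod_l\epsilon_{j_l}$. It also satisfies (8). Comparing it with the route that jumps from $j_l$ to $j_{l'}$ gives
$$\tau_{j_lj_{l'}}\le\eta^{2(l'-l-1)}\,\tau_l\cdots\tau_{l'-1}\qquad(l<l').\tag{9}$$

*Step 2: Serving all links of one parity.* For $h\in J$, put $r_l(h)=\tau_{j_lh}\tau_{hj_{l+1}}/\tau_l$. Let $l'\ge l+2$. Replacing $j_{l+1},\dots,j_{l'}$ by $h$ cannot improve the route, so
$$\epsilon_h\,\tau_{j_lh}\,\tau_{hj_{l'+1}}\le\tau_l\,\tau_{l'}\,\epsilon_{j_{l+1}}\epsilon_{j_{l'}} .$$
Together with (7), this gives
$$r_l(h)r_{l'}(h)\le\frac{(\epsilon_{j_{l+1}}\tau_{j_{l+1}h})(\epsilon_{j_{l'}}\tau_{j_{l'}h})}{\epsilon_h}\le4\min\{\epsilon_{j_{l+1}}\tau_{j_{l+1}h},\ \epsilon_{j_{l'}}\tau_{j_{l'}h}\}.$$

For each parity separately, assign every $h\in J$ to a link of that parity maximizing $r_l(h)$. If $h$ is not assigned to $l$, then $r_l(h)\le2\sqrt{\epsilon_j\tau_{jh}}$ for an endpoint $j\in J$ of link $l$. By (7),
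$$\sum_{h\text{ not assigned to }l}r_l(h)\le8\eta=\tfrac1{16}.$$
In particular, the endpoints of $l$ that lie in $J$ are assigned to $l$, because they have $r_l=1$.

For each link, choose $w^{(l)}$ with $|S_{j_lj_{l+1}}(w^{(l)})|\ge\frac34\tau_l$. Define $w^0_h=w^{(l)}_h$ when $h$ is assigned to the even link $l$. Define $w^1$ from the odd links in the same way, or arbitrarily if $k=0$.

To pass from $w^{(l)}$ to $w^{l\bmod2}$, change the coordinates not assigned to $l$ one at a time. By Lemma 3, the total change in $S_{j_lj_{l+1}}$ is at most $\tau_l/4$. Therefore
$$|S_{j_lj_{l+1}}(w^{l\bmod2})|\ge\tau_l/2\qquad(0\le l\le k).\tag{10}$$

*Step 3: Joining the two coordinates.* Identify $\mathbb R^J\otimes\mathbb R^2$ with $\mathbb R^J\oplus\mathbb R^J$, and put $\mathbf G=G(w^0)\oplus G(w^1)$. For signs $\sigma_0,\dots,\sigma_{k+1}$, define
$$y_l=\frac{v_{j_l}(w^0)\oplus\sigma_lv_{j_l}(w^1)}{\sqrt2},\qquad
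X_{ll'}=y_l^\top\mathbf Gy_{l'}=\frac{S_{j_lj_{l'}}(w^0)+\sigma_l\sigma_{l'}S_{j_lj_{l'}}(w^1)}2 .$$
Then $|X_{ll'}|\le\tau_{j_lj_{l'}}$. Choose the signs successively so that the two terms of $X_{l,l+1}$ do not have opposite signs. By (10), $|X_{l,l+1}|\ge\tau_l/4$. Set
$$F=y_{k+1}^\top\Big(\mathbf G^{-1}+\sum_{l=1}^ky_ly_l^\top\Big)^{-1}y_0 .$$
Each of $y_1,\dots,y_k$ is supported on one tuple, so Lemma 2 applies to this inverse. Moreover, $y_0$ and $y_{k+1}$ are $b$ and $a_J$ tensored with unit vectors. Hence
$$|F|\le\sup_E\|T^E-a_iI\|\le2L_2 .\tag{11}$$

*Step 4: Excluding cancellation.* Put
$$X_\circ=(X_{ll'})_{1\le l,l'\le k},\qquad B_{pq}=X_{p+1,q}+\mathbf 1\{p+1=q\}\quad(0\le p,q\le k).$$
The Woodbury and Schur complement formulas give $|F|=|\det B|/\det(I+X_\circ)$. Since $X_\circ\succeq0$ has diagonal entries at most one, the denominator is at most $2^k$.

Let $\pi_p=\tau_0\cdots\tau_{p-1}$, with $\pi_0=1$, and rescale $B$ to
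$$B'_{pq}=\eta^{q-p}\,\frac{\pi_q}{\pi_{p+1}}\,B_{pq}.$$
Then $\det B'=\det B/P$ and $|B'_{pp}|\ge1/4$. For $p>q$, inequality (9) gives $|B'_{pq}|\le\eta^{p-q}$. For $p<q$, both $j_{p+1}$ and $j_q$ lie in $J$, so $|B_{pq}|\le2$ and $\pi_q/\pi_{p+1}\le1$. Thus $|B'_{pq}|\le2\eta^{q-p}$.

Each absolute off-diagonal row sum of $B'$ is therefore at most $3\eta/(1-\eta)<1/8$. By Gershgorin's theorem, every eigenvalue of $B'$ has modulus at least $1/8$. Using $\epsilon_j\le1/16$ and (8), we obtain
$$|F|\ge\frac{P}{8\cdot16^k}\ge\frac18\,P\prod_{l=1}^k\epsilon_{j_l}\ge2^{-27m-3}\,\Gamma .$$
Combining this with (11) and $L_2\ge|a_i|$ gives $L_d\ge L_2\ge2^{-27n}(|a_i|+\Gamma)$. ∎
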